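\documentclass[11pt,reqno,a4paper]{amsart}

\usepackage{amsfonts, amsmath, amsthm, amssymb}
\usepackage[english]{babel}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dH}{\,d\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[The price of conditional bias reduction]{Conditional bias reduction has a sharp asymptotic price:\\ normal group sequential trials and polyhedral selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{conditional bias, group sequential trial, mean squared error, polyhedral selection, minimax risk}

\begin{document}

\begin{abstract}
Consider a normal group sequential trial with known variance and at least one finite stopping boundary. Require that the bias of an estimator, given the sample size and the boundary crossed, be at most $\eps$ on a compact interval of means. We show that, as $\eps\to0$, the smallest possible mean squared error at each interior point is asymptotic to an explicit constant times $(\log(1/\eps)/\log\log(1/\eps))^{3/2}$. More generally, for a normal vector with known covariance conditioned on a polyhedron, a linear function of the mean either has a conditionally unbiased estimator, or obeys such a law with exponent $3/2$ or $2$. In the latter case, we also find the sharp asymptotic minimax risk for pooling selected trials with bounded effects.
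\end{abstract}

\maketitle

\section{Introduction}

Estimation after a group sequential trial is a classical problem, see e.g. \cite{BIM18a, EF90, FDL00, LTY04, MKA14, TY99}. We consider it in the following form.

The observations $X_1,X_2,\ldots$ are independent with law $N(\mu,1)$, and $K_m=X_1+\cdots+X_m$. Fix sample sizes $0=n_0<n_1<\cdots<n_J$ and, for $1\le j<J$, boundaries $-\infty\le c_j^-<c_j^+\le\infty$. The final sample size $N$ is the first $n_j$ for which $K_{n_j}\notin\left]c_j^-,c_j^+\right[$, and it is $n_J$ if there is no such $j$. The {\em outcome} of the trial is the value of $N$ together with the boundary that was crossed, if any. For a one-sided trial, the outcome is just $N$.

There are two competing ways to estimate $\mu$:

(a) the {\em marginal} way uses the sample mean $K_N/N$, which is the marginal MLE. It has good unconditional properties (\cite{BIM18a, MKA14}), but its bias given the outcome can be large (\cite{FDL00}).

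(b) the {\em conditional} way reduces the bias given the outcome, for instance by maximizing the conditional likelihood (\cite{FDL00, LTY04, TY99}). Berckmoes, Ivanova, and Molenberghs \cite{BIM18b} showed that the conditional MLE has infinite mean absolute error at $\mu=0$ in the trial with sample sizes $n$ and $2n$ that stops if $K_n\ge0$.

Their example concerns one estimator. It leaves open whether the damage is inherent in conditional bias reduction, and how large it has to be. It is known that a normal mean has no conditionally unbiased estimator given that a threshold was exceeded, or that it was selected as the larger of two (\cite{STW08, XCS11}). In such situations, the variance must diverge as the bias tends to zero (\cite{DS89}, see also \cite{LB93}), and general inequalities between the two are given in \cite{C04, DS23}. To our knowledge, the order of this divergence has not been determined, even for the example of \cite{BIM18b}.

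We will determine both the order and the constant, for every polyhedral conditioning event. Besides outcomes of trials, such events describe the selection of the best treatment, and the selection of a model and signs by the lasso (\cite{LSS16}). For these events, the usual conditional confidence intervals can have infinite expected length (\cite{KL21}).

Let $Y$ have law $N(\theta,I_D)$, with density $\phi_\theta$, where $\theta$ lies in a known linear subspace $V$ of $\R^D$. Any known nonsingular covariance can be reduced to this case. Fix $\eta\in V\setminus\{0\}$ and a closed convex polyhedron $A\subset\R^D$ with nonempty interior. We also write $A$ for the event $\{Y\in A\}$. An estimator $T=T(Y)$ of $\ip{\eta}{\theta}$ has conditional bias and conditional mean squared error
\[
B_\theta(T)=\E_\theta[T\mid A]-\ip{\eta}{\theta},\qquad R_\theta(T)=\E_\theta\left[(T-\ip{\eta}{\theta})^2\mid A\right].
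\]
Fix a compact convex set $\Theta\subset V$ with nonempty interior, the interior being taken in $V$. Let $\mathcal T_\eps$ be the class of estimators for which $B_\theta(T)$ exists and $|B_\theta(T)|\le\eps$ for all $\theta\in\Theta$.

For a facet $F$ of $A$, let $\nu_F$ be the inner unit normal, and $t_F$ the affine function with gradient $\nu_F$ that vanishes on $F$. Let $\mathcal C=\{v: A+v\subset A\}$ be the recession cone of $A$, and $\mathcal H$ surface measure (counting measure in dimension zero). Put
\[
\eta_F=\ip{\eta}{\nu_F},\qquad \gamma_\theta(F)=\int_F\phi_\theta\dH,\qquad \ell_F=\sup_A t_F,\qquad \rho_F=\max_{v\in\mathcal C,\ |v|\le1}\ip{\nu_F}{v}.
\]
The width $\ell_F$ is infinite if and only if $\rho_F>0$. We call $F$ {\em critical} if $\nu_F\in V$ and $\eta_F\ne0$. There are three cases.

\smallskip
{\em Case} I. Some critical facet has finite width. We then put
\[
p=2,\qquad S(\theta)=\frac{1}{\PP_\theta[A]}\sum_{F\text{ critical},\ \ell_F<\infty}\frac{\eta_F^2\,\gamma_\theta(F)}{\ell_F}.
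\]

{\em Case} II. There are critical facets, and all of them have infinite width. We then put
\[
p=\frac32,\qquad S(\theta)=\frac{8\sqrt6}{9}\,\frac{1}{\PP_\theta[A]}\sum_{F\text{ critical}}\frac{\eta_F^2\,\gamma_\theta(F)}{\rho_F}.
\]

{\em Case} III. There is no critical facet.
\smallskip

Our first result is elementary, and explains why $\Theta$ is taken to be bounded.

\begin{thm}\label{thm:MAE}
{\rm(a)} Let $F$ be critical, and suppose that $\E_\theta[|T|\mid A]<\infty$ for some $\theta\in V$. Then $B_{\theta-s\nu_F}(T)=\eta_Fs+o(s)$ as $s\to\infty$.

{\rm(b)} In all three cases, there are $T_\eps\in\mathcal T_\eps$ with $\sup_{\eps>0}\sup_{\theta\in\Theta}\E_\theta[|T_\eps-\ip{\eta}{\theta}|\mid A]<\infty$.
\end{thm}

That is, far behind a critical facet, an estimator with finite mean absolute error has, to first order, the same conditional bias as the marginal MLE $\ip{\eta}{Y}$. On a bounded parameter set, the bias can be made arbitrarily small with bounded mean absolute error. The price is then paid in mean squared error, and our main result computes it. For small $\eps$, put
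\[
M=M_\eps=\frac{\log(1/\eps)}{\log\log(1/\eps)}.
\]

\begin{thm}\label{thm:MSE}
In Cases {\rm I} and {\rm II}, for each interior point $\theta$ of $\Theta$,
\[
\inf_{T\in\mathcal T_\eps}R_\theta(T)\sim S(\theta)\,M_\eps^{\,p}\qquad(\eps\to0).
\]
Moreover, there are $T_\eps\in\mathcal T_\eps$ with $R_\theta(T_\eps)\le(1+o(1))S(\theta)M_\eps^{\,p}$ uniformly in $\theta\in\Theta$.

In Case {\rm III}, there is an estimator that is conditionally unbiased on all of $V$, and there are $T_\eps\in\mathcal T_\eps$ with $\sup_{\theta\in\Theta}R_\theta(T_\eps)=O(\log M_\eps)$.
\end{thm}

So in Cases I and II, one family of estimators is asymptotically best at all interior points at once, and the price does not depend on the size of $\Theta$. The estimators are explicit. For group sequential trials, we obtain the following.

\begin{cor}\label{cor:GST}
Suppose that at least one boundary $c_j^\pm$ is finite, and let $\mu$ be an interior point of a compact interval $I$. Let $f_j$ be the continuous subdensity of $K_{n_j}$ on $\{N\ge n_j\}$ under $\mu$, with $f_j(\pm\infty)=0$. Then, as $\eps\to0$,
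\[
\inf_{\widehat\mu}\E_\mu\left[(\widehat\mu-\mu)^2\right]\sim\frac{8\sqrt6}{9}\,M_\eps^{3/2}\sum_{j=1}^{J-1}\frac{f_j(c_j^-)+f_j(c_j^+)}{\sqrt{n_j-n_{j-1}}},
\]
where the infimum is over all estimators whose absolute bias given each outcome is at most $\eps$ on $I$.
\end{cor}

In the example of \cite{BIM18b}, the right-hand side is $\frac{8\sqrt6}{9n}\phi(\sqrt n\mu)M_\eps^{3/2}$, with $\phi$ the standard normal density. The selection of the best of $D\ge2$ treatments, where $V=\R^D$, $A=\{y_1=\max_iy_i\}$, and $\eta=(1,0,\ldots,0)$, also belongs to Case II. A $z$-statistic that is reported because it lies in a bounded interval, as in an equivalence trial, belongs to Case I.

Very small biases matter when many trials are pooled. Our last result shows that the same price then appears without any constraint on the bias. Let $\vartheta_1,\ldots,\vartheta_m$ be independent with unknown law $H$ on $\Theta$, and, given these, let $Y_1,\ldots,Y_m$ be independent with laws $\PP_{\vartheta_i}[\,\cdot\mid A]$. This describes a meta-analysis that only sees trials with outcome $A$, and $H$ is the law of the effects among those trials, cf. \cite{CGZ25}. Their mean effect is $\tau(H)=\int\ip{\eta}{\vartheta}\,dH(\vartheta)$.

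\begin{thm}\label{thm:pool}
In Cases {\rm I} and {\rm II}, as $m\to\infty$,
\[
\inf_{\widehat\tau}\sup_H\E_H\left[(\widehat\tau-\tau(H))^2\right]\sim\frac1m\left(\frac{\log m}{2\log\log m}\right)^p\max_{\theta\in\Theta}S(\theta),
\]
where $\widehat\tau$ ranges over all estimators based on $Y_1,\ldots,Y_m$, and $H$ over all laws on $\Theta$.
\end{thm}

By \cite{DL91, PW19}, minimax risks of this kind are equivalent, up to constant factors, to a modulus of continuity, and \cite{PW19} identifies this modulus with a bias--variance trade-off. What is new in Theorem \ref{thm:pool} is the evaluation, including the constant. Mixing distributions of censored normal data are also estimated in \cite{TA23}.

Several ideas in the proofs are borrowed. The upper bound uses boundary kernels, as in curve estimation (\cite{M91}). The lower bound is of Bhattacharyya type (\cite{B46}), and is carried out by moment matching (cf. \cite{CL11}). The pairing of chords with polynomials of one linear form comes from extremal problems on convex bodies (\cite{KS97}).

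All results are for a fixed design with known variance. They do not give the sharp price for unions of polyhedra, which arise if one conditions on $N$ alone in a two-sided trial. In Case III, we only claim an upper bound.

\section{Conditional bias of the marginal MLE}

Throughout, $\alpha\in\left]0,1\right[$ is an auxiliary number, which is sent to $0$ last. The letters $C$ and $c$ denote positive constants, which may change from line to line. They may depend on the model and on $\alpha$, but not on $\eps$ or on the degree $r$ of a polynomial. We will often use that $M\log M\sim\log(1/\eps)$.

By the Minkowski--Weyl theorem, $A$ is the sum of a compact polytope and $\mathcal C$. Hence
\begin{equation}
0\le t_F(y)\le\rho_F|y|+C\qquad(y\in A).\label{eq:growth}
\end{equation}
If $\rho_F=0$, then $\ell_F$ is finite and is attained. If $\rho_F>0$, then $\ell_F=\infty$, and $\rho_F$ is attained at a unit vector.

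For a bounded continuous function $\chi$, the function $m_\chi(t)=\int_{A\cap\{t_F=t\}}\chi\phi_\theta\dH$ is bounded, and
\begin{equation}
\lim_{t\downarrow0}m_\chi(t)=\int_F\chi\phi_\theta\dH.\label{eq:slice}
\end{equation}
This follows by dominated convergence, because $1_A(y+t\nu_F)\to1_F(y)$ for each $y$ in the hyperplane of $F$ that is not on the relative boundary of $F$.

Since $\ip{\eta}{y-\theta}\phi_\theta(y)=-\operatorname{div}(\eta\phi_\theta)(y)$, the divergence theorem gives
\begin{equation}
\E_\theta\left[\ip{\eta}{Y-\theta}1_A\right]=\sum_F\eta_F\gamma_\theta(F).\label{eq:div}
\end{equation}
That is, the conditional bias of the marginal MLE is carried by the facets. We will correct it facet by facet, using estimators of the form
\begin{equation}
T=\ip{\eta}{Y}-\sum_{F:\ \eta_F\neq0}\eta_Fg_F(Y).\label{eq:T}
\end{equation}
By (\ref{eq:div}), these satisfy
\begin{equation}
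B_\theta(T)=\frac1{\PP_\theta[A]}\sum_{F:\ \eta_F\neq0}\eta_F\left(\gamma_\theta(F)-\E_\theta[g_F1_A]\right).\label{eq:biasT}
\end{equation}
Note that $\PP_\theta[A]$ is bounded away from $0$ on $\Theta$.

\section{Mean absolute error}

To construct $g_F$, we spread the surface measure of $F$ into $A$ along segments
\[
z=y+tv(y),\qquad y\in F.
\]
If $\ell_F<\infty$, choose $y^*\in A$ with $t_F(y^*)=\ell_F$, let $0\le t<1$, and put
\begin{equation}
v(y)=y^*-y,\qquad\mathcal J(y,t)=\ell_F(1-t)^{D-1}.\label{eq:chord}
\end{equation}
If $\ell_F=\infty$, choose a unit vector $v^*\in\mathcal C$ with $\ip{\nu_F}{v^*}=\rho_F$, let $0\le t<\infty$, and put
\begin{equation}
\sigma(y)=1+\alpha(1+|y|),\qquad v(y)=\frac{v^*}{\sigma(y)},\qquad\mathcal J(y,t)=\frac{\rho_F}{\sigma(y)}.\label{eq:ray}
\end{equation}
In both cases, the map $(y,t)\mapsto z$ is injective with values in $A$, and $dz=\mathcal J(y,t)\,dt\dH(y)$. Given a function $k(y,t)$, define
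\begin{equation}
g(z)=\frac{\phi_0(y)\,k(y,t)}{\phi_0(z)\,\mathcal J(y,t)}\label{eq:g}
\end{equation}
on the image of this map, and $g=0$ elsewhere. This function does not depend on $\theta$. If it is nonnegative or integrable, a change of variables gives
\begin{equation}
\E_\theta[g1_A]=\int_F\phi_\theta(y)\int k(y,t)\,e^{t\ip{\theta}{v(y)}}\,dt\dH(y).\label{eq:Eg}
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:MAE}]
(a) The ratio $\phi_{\theta-s\nu_F}/\phi_\theta$ is proportional to $e^{-st_F}$. So
\[
\E_{\theta-s\nu_F}[T\mid A]=\frac{\E_\theta[Te^{-st_F}1_A]}{\E_\theta[e^{-st_F}1_A]}.
\]
The numerator tends to $0$ by dominated convergence. By (\ref{eq:slice}), the denominator is asymptotic to $\gamma_\theta(F)/s$. Hence the quotient is $o(s)$, whereas $\ip{\eta}{\theta-s\nu_F}=-\eta_Fs+O(1)$.

(b) For $0<h<1$, define $g_F\ge0$ by (\ref{eq:g}) with $k(y,t)=h^{-1}1_{[0,h]}(t)$. By (\ref{eq:Eg}), $\E_\theta[g_F1_A]=\gamma_\theta(F)+O(h)$ uniformly on $\Theta$. So the estimator (\ref{eq:T}) has bias $O(h)$ by (\ref{eq:biasT}), and its mean absolute error is bounded uniformly in $h$ and $\theta\in\Theta$.
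\end{proof}

\section{Boundary kernels}

For the mean squared error, we need a better choice of $k$. Let $w$ be the Jacobi weight $(1-t)^b$ on $[0,1]$, with $b\ge0$, or the half-normal weight $e^{-t^2/2}$ on $\left[0,\infty\right[$. Let $P_0,P_1,\ldots$ be its orthonormal polynomials with positive leading coefficients. They satisfy a recurrence
\begin{equation}
tP_j=a_{j+1}P_{j+1}+b_jP_j+a_jP_{j-1},\qquad a_0=0.\label{eq:rec}
\end{equation}
Their zeros are positive, so $P_j(0)$ has sign $(-1)^j$. Put
\[
Q_r(t)=\sum_{j<r}P_j(0)P_j(t),\qquad\kappa_r=Q_r(0)=\int Q_r^2w,\qquad\pi_r(dt)=\frac{Q_r(t)^2w(t)}{\kappa_r}\,dt.
\]
We have $\int qQ_rw=q(0)$ for each polynomial $q$ of degree less than $r$. Therefore, by Taylor's formula and the Cauchy--Schwarz inequality, for $s\in\R$,
\begin{equation}
\left|\int Q_r(t)w(t)e^{st}\,dt-1\right|\le\sqrt{\kappa_r}\,\frac{|s|^r}{r!}\left(\int t^{2r}e^{2|s|t}w(t)\,dt\right)^{1/2}.\label{eq:taylor}
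\end{equation}

The facts in the next lemma are classical. For the half-normal weight, we include a short proof by Freud's method (\cite{F76}, see also \cite{S81}).

\begin{lem}\label{lem:kernel}
For the Jacobi weight, $\kappa_r=r(r+b)$, and $|Q_r(1)|=r$ if $b=0$. For the half-normal weight,
\[
\kappa_r\sim\frac{4}{3\sqrt3}\,r^{3/2}.
\]
For both weights, the probability measures $\pi_r$ converge weakly to the point mass at $0$.
\end{lem}

\begin{proof}
The Christoffel--Darboux formula reads $tQ_r(t)=a_r(P_r(t)P_{r-1}(0)-P_{r-1}(t)P_r(0))$. Integrating it against $Q_rw$ shows that $\pi_r$ has mean $x_r/\kappa_r$, where
\[
x_r=-a_rP_{r-1}(0)P_r(0)>0.
\]
So the last claim follows from the others, once we know that $x_r=O(r)$.

For the Jacobi weight, the standard normalization of Jacobi polynomials gives $P_j(0)^2=2j+b+1$, and $P_j(1)=\sqrt{2j+1}$ if $b=0$. Summation gives $\kappa_r$ and $Q_r(1)$. Since $a_r\le1$, we have $x_r=O(r)$.

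For the half-normal weight, integrating $(P_j^2w)'$ and $(P_jP_{j-1}w)'$ over $\left[0,\infty\right[$ gives
\[
P_j(0)^2=b_j,\qquad-P_j(0)P_{j-1}(0)=\frac{j}{a_j}-a_j.
\]
Thus $x_j=j-a_j^2<j$ and $x_j^2=a_j^2b_jb_{j-1}$. Evaluating (\ref{eq:rec}) at $0$ and multiplying by $P_j(0)$ gives $b_j^2=x_j+x_{j+1}$, with $x_0=0$. Hence, for $j\ge1$,
\begin{equation}
x_j^2=(j-x_j)\sqrt{(x_j+x_{j+1})(x_{j-1}+x_j)}.\label{eq:freud}
\end{equation}
The square root is at least $x_j$, so $x_j\ge j/2$. Let $\xi_-$ and $\xi_+$ be the lower and upper limits of $x_j/j$. They lie in $[1/2,1]$. Along subsequences that attain them, (\ref{eq:freud}) yields
\[
\xi_+^2\le2\xi_+(1-\xi_+),\qquad\xi_-^2\ge2\xi_-(1-\xi_-).
\]
So $\xi_+\le2/3\le\xi_-$. Consequently $b_j\sim2\sqrt{j/3}$, and $\kappa_r=\sum_{j<r}b_j$ is as claimed.
\end{proof}

The following observation will allow us to add the contributions of different facets.

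\begin{lem}\label{lem:orth}
Let $G_\eps,\widetilde G_\eps\in L^2(\R^D)$. If $G_\eps^2\,dz$ and $\widetilde G_\eps^2\,dz$ converge weakly to mutually singular finite measures $\lambda$ and $\widetilde\lambda$, then $\int G_\eps\widetilde G_\eps\,dz\to0$.
\end{lem}

\begin{proof}
Let $\chi:\R^D\to[0,1]$ be continuous. Splitting the integral with $\chi$ and $1-\chi$, we get
\[
\limsup\left|\int G_\eps\widetilde G_\eps\,dz\right|\le\left(\widetilde\lambda(\R^D)\int\chi\,d\lambda\right)^{1/2}+\left(\lambda(\R^D)\int(1-\chi)\,d\widetilde\lambda\right)^{1/2}.
\]
Up to arbitrarily small mass, the two measures are carried by disjoint compact sets. So $\chi$ can be chosen to make both terms arbitrarily small.
\end{proof}

\section{Mean squared error: the upper bound}

Put $p_F=2$ if $\ell_F<\infty$, and $p_F=3/2$ otherwise. For a Borel subset $E$ of a facet, write $\gamma_\theta(E)=\int_E\phi_\theta\dH$.

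\begin{lem}\label{lem:facet}
Let $F$ be any facet. For Borel sets $E\subset F$, there are functions $g^E$ on $A$, depending on $\eps$ and $\alpha$, such that, uniformly in $E$ and in $\theta\in\Theta$,
\begin{equation}
\E_\theta[g^E1_A]=\gamma_\theta(E)+o(\eps),\qquad\E_\theta[(g^E)^21_A]\le CM^{p_F}\int_Ee^{C|y|}\phi_0(y)\dH(y).\label{eq:facet}
\end{equation}
If $\eps\to0$ and $\theta_\eps\to\theta$ in $\Theta$, then $M^{-p_F}(g^F)^21_A\phi_{\theta_\eps}\,dz$ converges weakly to the measure $s_F\phi_\theta\dH$ on $F$, where
\[
s_F(y)=\frac{(1+\alpha)^2}{\ell_F}\quad\text{if }\ell_F<\infty,\qquad s_F(y)=\frac{8\sqrt6}{9}\,\frac{(1+\alpha)^{3/2}\sigma(y)}{\rho_F}\quad\text{if }\ell_F=\infty.
\]
\end{lem}

\begin{proof}
Use the Jacobi weight with $b=D-1$ in situation (\ref{eq:chord}), and the half-normal weight in situation (\ref{eq:ray}). Let $r=\lceil(1+\alpha)M\rceil$. Put $r(y)=r$ if $\ell_F<\infty$ and $|y|\le\log r$, and $r(y)=2r$ otherwise. Define $g^E$ by (\ref{eq:g}) with
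\[
k(y,t)=1_E(y)\,Q_{r(y)}(t)\,w(t).
\]

We first treat the second moment. For bounded continuous $\chi$, a change of variables gives
\begin{equation}
\E_\theta[(g^E)^2\chi1_A]=\int_E\phi_\theta(y)\,\kappa_{r(y)}\int\Omega_\theta(y,t)\chi(z)\,\pi_{r(y)}(dt)\dH(y),\label{eq:second}
\end{equation}
where $z=y+tv(y)$ and
\[
\Omega_\theta(y,t)=\frac{w(t)\,\phi_0(y)\,e^{t\ip{\theta}{v(y)}}}{\mathcal J(y,t)\,\phi_0(z)}.
\]
We claim that $\Omega_\theta(y,t)\le Ce^{C|y|}$ for $\theta\in\Theta$. In situation (\ref{eq:chord}), this holds because $w/\mathcal J=1/\ell_F$ and $|z|\le\max(|y|,|y^*|)$. In situation (\ref{eq:ray}), with $s=t/\sigma(y)$,
\[
\Omega_\theta(y,t)=\frac{\sigma(y)}{\rho_F}\exp\left(s\ip{v^*}{y+\theta}-\frac{\sigma(y)^2-1}{2}s^2\right)\le\frac{\sigma(y)}{\rho_F}\exp\left(\frac{|y+\theta|^2}{2\alpha^2(1+|y|)^2}\right),
\]
which proves the claim. Since $\kappa_{r(y)}\le CM^{p_F}$, the inequality in (\ref{eq:facet}) follows.

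For fixed $y$, Lemma \ref{lem:kernel} shows that the inner integral in (\ref{eq:second}), taken at $\theta_\eps$, tends to $\chi(y)/\mathcal J(y,0)$. It also shows that $M^{-p_F}\kappa_{r(y)}/\mathcal J(y,0)\to s_F(y)$, because $2^{3/2}\cdot4/(3\sqrt3)=8\sqrt6/9$. Dominated convergence now gives the weak limit.

We turn to the first moment. By (\ref{eq:Eg}), we must integrate the right-hand side of (\ref{eq:taylor}), with degree $r(y)$ and $s=\ip{\theta}{v(y)}$, against $\phi_\theta$ over $F$. If $\ell_F=\infty$, then $|s|\le C$, and this right-hand side is at most $C^rr^r/(2r)!\le C^rr^{-r}$. If $\ell_F<\infty$, then $|s|\le C(1+|y|)$. The points with $|y|\le\log r$ contribute at most $(C\log r)^r/r!$, and the other points at most
\[
\frac{C^r}{(2r)!}\int_F(1+|y|)^{2r}e^{C|y|}\phi_0(y)\dH(y)\le C^rr^{-r}.
\]
So the error is always at most $(C\log r)^rr^{-r}=\eps^{1+\alpha+o(1)}$.
\end{proof}

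A facet whose normal is not in $V$ can be corrected at a much lower price. Here we use Rao--Blackwellization, as is done for two-stage designs in \cite{CS89}.

\begin{lem}\label{lem:soft}
Let $\nu_F\notin V$. There is a function $g\ge0$ with $\E_\theta[g1_A]=\gamma_\theta(F)$ for all $\theta\in V$. There are also functions $g_F$, depending on $\eps$, such that, uniformly in $\theta\in\Theta$,
\[
\E_\theta[g_F1_A]=\gamma_\theta(F)+o(\eps),\qquad\E_\theta[g_F^21_A]=O(\log M).
\]
\end{lem}

\begin{proof}
Write $y=(x,\omega)\in V\times V^\perp$, so that $\phi_\theta(y)=\phi_\theta^V(x)\phi^\perp(\omega)$. Let $A'$ be the projection of $A$ on $V$, which is a polyhedron. Let $A_x$ and $F_x$ be the fibres of $A$ and $F$ over $x$, and $\nu^\perp\ne0$ the component of $\nu_F$ in $V^\perp$. Put
\[
\psi(x)=\int_{A_x}\phi^\perp\,d\omega,\qquad h(x)=\frac1{|\nu^\perp|}\int_{F_x}\phi^\perp\dH,\qquad d(x)=\min\{1,\operatorname{dist}(x,V\setminus A')\}.
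\]
The projection on $V$ of the measure $\phi_\theta\dH$ on $F$ has density $h\phi_\theta^V$. Since $F_x$ lies in a hyperplane of $V^\perp$, we have $h\le C$. We claim that, if $d(x)>0$, then $\psi(x)>0$ and
\begin{equation}
\frac{h(x)}{\psi(x)}\le\frac{C(1+|x|)^3}{d(x)}.\label{eq:ratio}
\end{equation}

Fix a ball in $A$ with centre $y_0=(x_0,\omega_0)$ and radius $\varrho_0$. Put $\lambda=d(x)/(1+|x-x_0|)$. Then $x'=x+\lambda(x-x_0)$ lies in $A'$. Hoffman's bound \cite{H52} states that the distance from a point to the solution set of a consistent system of linear inequalities is at most a constant, depending only on the matrix, times the largest violation. So there is a point $y'\in A$ over $x'$ with $|y'-y_0|\le C|x'-x_0|$. By convexity, $A$ contains the ball with centre $(y'+\lambda y_0)/(1+\lambda)$ and radius $\lambda\varrho_0/(1+\lambda)$. This centre lies over $x$. Hence $A_x$ contains a ball with centre $\omega_1$ and radius $\varrho$, where
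\[
|\omega_1|\le C(1+|x|),\qquad\varrho\ge\frac{c\,d(x)}{1+|x|}.
\]
On $\partial A_x$, the outer normal component of $\omega-\omega_1$ is at least $\varrho$. The divergence theorem, applied to $(\omega-\omega_1)\phi^\perp$, therefore gives
\[
\varrho\int_{\partial A_x}\phi^\perp\dH\le\int_{A_x}\left(\dim V^\perp-\ip{\omega-\omega_1}{\omega}\right)\phi^\perp\,d\omega\le\left(D+\frac{|\omega_1|^2}4\right)\psi(x).
\]
Since $F_x\subset\partial A_x$, this proves (\ref{eq:ratio}).

For $0\le\zeta<1$, put $g_\zeta(y)=1_{\{d(x)>\zeta\}}h(x)/\psi(x)$. Then
\[
\E_\theta[g_\zeta1_A]=\int_{\{d>\zeta\}}h\phi_\theta^V\,dx=\gamma_\theta(F\cap\{d>\zeta\}).
\]
As $\partial A'$ is a null set in $V$, the function $g_0$ proves the first assertion.

Now take $\zeta=M^{-2}$. On $A'$, the function $d$ is the minimum of $1$ and the distances to finitely many hyperplanes of $V$. So (\ref{eq:ratio}) and $h\le C$ give
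\[
\E_\theta[g_\zeta^21_A]=\int_{\{d>\zeta\}}\frac{h^2}{\psi}\phi_\theta^V\,dx\le C\int_{\{d>\zeta\}}\frac{(1+|x|)^3}{d(x)}\phi_\theta^V(x)\,dx=O(\log M).
\]
The set $E=F\cap\{d\le\zeta\}$ is covered by finitely many slabs of width $O(\zeta)$. Their normals lie in $V$, and hence are not parallel to $\nu_F$. Therefore the integral in (\ref{eq:facet}) is $O(\zeta)$, and $\E_\theta[(g^E)^21_A]=O(1)$. The function $g_F=g_\zeta+g^E$ has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:MSE}, except for the lower bound]
Use the estimator (\ref{eq:T}). For critical $F$, take $g_F=g^F$ from Lemma \ref{lem:facet}. Every other facet with $\eta_F\ne0$ has $\nu_F\notin V$, and for it we take $g_F$ from Lemma \ref{lem:soft}. By (\ref{eq:biasT}), $T\in\mathcal T_\eps$ for small $\eps$. In Case III, both assertions now follow from Lemma \ref{lem:soft}.

In Cases I and II, let $\mathcal F$ be the set of facets that occur in the sum defining $S$. For $F\notin\mathcal F$, the term $\eta_Fg_F$ has second moment $o(M^p)$ on $A$, and so has $\ip{\eta}{Y-\theta}$. The limit measures in Lemma \ref{lem:facet} are mutually singular for distinct facets. So, if $\theta_\eps\to\theta$ in $\Theta$, Lemma \ref{lem:orth} gives
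\[
M^{-p}R_{\theta_\eps}(T)\to\frac1{\PP_\theta[A]}\sum_{F\in\mathcal F}\eta_F^2\int_Fs_F\phi_\theta\dH\le(1+C_0\alpha)S(\theta),
\]
where $C_0$ depends neither on $\alpha$ nor on $\theta$. Since $\Theta$ is compact and $S$ is continuous and positive,
\[
\limsup_{\eps\to0}\ \sup_{\theta\in\Theta}\frac{R_\theta(T)}{S(\theta)M^p}\le1+C_0\alpha.
\]
Letting $\alpha$ tend to $0$ sufficiently slowly with $\eps$, we obtain the family $T_\eps$.
\end{proof}

\section{Mean squared error: the lower bound}

In this section, we are in Case I or II, and $\theta$ is a fixed interior point of $\Theta$. Constants may depend on $\theta$. Let $\phi^A_\vartheta=\phi_\vartheta/\PP_\vartheta[A]$ be the conditional density on $A$, and let $\|\cdot\|$ denote the total variation norm. We construct a perturbation of $\theta$ that moves the target much more than it moves the conditional law.

\begin{pro}\label{pro:pert}
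For small $\eps$, there is a finitely supported signed measure $\Lambda$ on $\Theta$ such that, with $U=\int\phi^A_\vartheta\,d\Lambda(\vartheta)/\phi^A_\theta$,
\[
\|\Lambda\|\le\eps^{-1+\alpha/2},\qquad\int\ip{\eta}{\vartheta-\theta}\,d\Lambda(\vartheta)=1,\qquad\E_\theta[U^2\mid A]\le\frac1{(1-\alpha)^3S(\theta)M^p}.
\]
\end{pro}

\begin{proof}
Let $\mathcal F$ again be the set of facets that occur in $S$. We take
\begin{align*}
&w=1_{[0,1]},&&\beta_F=\ell_F,&&r=\lfloor(1-\alpha)M\rfloor&&\text{in Case I},\\
&w=e^{-t^2/2},&&\beta_F=(1+\alpha)\rho_F,&&r=\lfloor2(1-\alpha)M\rfloor&&\text{in Case II}.
\end{align*}
For $F\in\mathcal F$, we then have
\begin{equation}
\phi_\theta(y)\le C\,w(t_F(y)/\beta_F)\,e^{-c|y|^2}\qquad(y\in A).\label{eq:env}
\end{equation}
This is clear in Case I, and follows from (\ref{eq:growth}) in Case II. Put
\[
q_F(t)=\frac{Q_r(t/\beta_F)}{\kappa_r},\qquad q(y)=\sum_{F\in\mathcal F}\frac{\eta_F}{\beta_F}\,q_F(t_F(y)),\qquad S_\alpha=\sum_{F\in\mathcal F}\frac{\eta_F^2\gamma_\theta(F)}{\beta_F}>0.
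\]

{\em Step 1.} We show that
\begin{equation}
\kappa_r\E_\theta[q^21_A]\to S_\alpha,\qquad\sum_{F'}\eta_{F'}\int_{F'}q\phi_\theta\dH\to S_\alpha,\label{eq:q}
\end{equation}
where $F'$ runs over all facets. For $F\in\mathcal F$ and bounded continuous $\chi$,
\[
\kappa_r\E_\theta[q_F(t_F)^2\chi1_A]=\beta_F\int\frac{m_\chi(\beta_Ft)}{w(t)}\,\pi_r(dt).
\]
The integrand is bounded by (\ref{eq:env}). By (\ref{eq:slice}) and Lemma \ref{lem:kernel}, the expression tends to $\beta_F\int_F\chi\phi_\theta\dH$. Lemma \ref{lem:orth} now gives the first limit in (\ref{eq:q}).

Since $q_F(t_F)=1$ on $F$, the second limit follows if $\int_{F'}|q_F(t_F)|\phi_\theta\dH\to0$ for each $F'\ne F$. If $t_F$ is not constant on $F'$, then (\ref{eq:env}) bounds this integral by
\[
\frac C{\kappa_r}\int|Q_r|w\le\frac{C}{\sqrt{\kappa_r}}.
\]
If $t_F$ is constant on $F'$, then $F'$ is parallel and opposite to $F$. In that event we are in Case I, $t_F=\ell_F$ on $F'$, and $|q_F(\ell_F)|=1/r$ by Lemma \ref{lem:kernel}. This proves (\ref{eq:q}).

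{\em Step 2.} We replace $q_F$ by a sum of exponentials. Put $W_r=r^r$ in Case I and $W_r=r^{r/2}$ in Case II. In both cases,
\begin{equation}
C^rW_r=\eps^{-1+\alpha+o(1)}.\label{eq:W}
\end{equation}
The coefficients of a polynomial of degree less than $r$ are at most $C^r$ times its norm in $L^2[0,1]$, as one sees by expanding it in Legendre polynomials. In Case I, we apply this to $Q_r(t)/\kappa_r$, whose norm is at most $1$. In Case II, we apply it to $Q_r(\sqrt r\,t)/\kappa_r$, whose norm is at most $Ce^{r/4}$. Using $j!\le r^j$ for $j<r$, we obtain
\[
|q_F^{(j)}(0)|\le C^rW_r\qquad(j\ge0).
\]

Because $\nu_F\in V$ and $\theta$ is an interior point, there is an $h^*>0$ such that $\theta+h\nu_F\in\Theta$ for $|h|\le h^*$. Let $k=3r-1$, and let $-h^*=h_0<\cdots<h_k=h^*$ be equally spaced. Let $L_i(h)=\sum_jL_{ij}h^j$ be the Lagrange basis polynomials of these nodes. Then
\[
\sum_j|L_{ij}|\le\frac{(1+h^*)^k}{(2h^*/k)^k\,i!\,(k-i)!}\le C^r.
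\]
So the numbers $\lambda_i=\sum_jL_{ij}q_F^{(j)}(0)$ satisfy $\sum_i|\lambda_i|\le C^rW_r$. Since $\sum_ih_i^jL_i(h)=h^j$, they also satisfy $\sum_i\lambda_ih_i^j=q_F^{(j)}(0)$ for $j<3r$. Put $u_F(t)=\sum_i\lambda_ie^{h_it}$. By Taylor's formula,
\[
|u_F(t)-q_F(t)|\le C^rr^r\,\frac{t^{3r}e^{h^*t}}{(3r)!}\qquad(t\ge0).
\]
The function $t_F^{3r}e^{h^*t_F}$ has $L^2$-norm at most $C^rr^{3r/2}$, both for $\phi_\theta\,dy$ on $A$ and for $\phi_\theta\dH$ on each facet. So
\[
u(y)=\sum_{F\in\mathcal F}\frac{\eta_F}{\beta_F}\,u_F(t_F(y))
\]
differs from $q$ by at most $C^rr^{-r/2}$ in all these norms. Hence (\ref{eq:q}) also holds for $u$.

{\em Step 3.} We have $e^{ht_F}\phi_\theta=e^{ht_F(\theta)+h^2/2}\phi_{\theta+h\nu_F}$. Therefore $u\phi_\theta=\int\phi_\vartheta\,d\Lambda_0(\vartheta)$ for a finitely supported signed measure $\Lambda_0$ on $\Theta$ with $\|\Lambda_0\|\le C^rW_r$. Integrating (\ref{eq:div}) against $\Lambda_0$, and using (\ref{eq:q}) for $u$, we get
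\[
Z:=\int\ip{\eta}{\vartheta-\theta}\PP_\vartheta[A]\,d\Lambda_0(\vartheta)=\E_\theta[\ip{\eta}{Y-\theta}u1_A]-\sum_{F'}\eta_{F'}\int_{F'}u\phi_\theta\dH\to-S_\alpha.
\]
Put $d\Lambda(\vartheta)=Z^{-1}\PP_\vartheta[A]\,d\Lambda_0(\vartheta)$. The first required property follows from (\ref{eq:W}), and the second from the definition of $Z$. Finally, $U=\PP_\theta[A]u/Z$, so that
\[
\frac1{\E_\theta[U^2\mid A]}\sim\frac{S_\alpha\kappa_r}{\PP_\theta[A]}.
\]
By Lemma \ref{lem:kernel}, the ratio of this quantity to $S(\theta)M^p$ tends to $(1-\alpha)^2$ in Case I, and to $(1-\alpha)^{3/2}/(1+\alpha)$ in Case II. Both limits exceed $(1-\alpha)^3$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:MSE}]
For $T\in\mathcal T_\eps$, Proposition \ref{pro:pert} gives
\[
\E_\theta[(T-\ip{\eta}{\theta})U\mid A]=\int\left(B_\vartheta(T)+\ip{\eta}{\vartheta-\theta}\right)d\Lambda(\vartheta)\ge1-\eps^{\alpha/2}.
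\]
By the Cauchy--Schwarz inequality,
\[
R_\theta(T)\ge(1-\eps^{\alpha/2})^2(1-\alpha)^3S(\theta)M^p.
\]
Letting first $\eps\to0$ and then $\alpha\to0$ completes the proof.
\end{proof}

\section{Group sequential trials and pooling}

\begin{proof}[Proof of Corollary \ref{cor:GST}]
Put $\Delta_i=n_i-n_{i-1}$. Conditioning an estimator on $N$ and the observed group sums, which are sufficient, preserves its conditional biases and does not increase its mean squared error. So, on an outcome with $N=n_j$, we may assume that it is a function of
\[
Y=\left(\frac{K_{n_i}-K_{n_{i-1}}}{\sqrt{\Delta_i}}\right)_{1\le i\le j}.
\]
This vector has law $N(\mu e,I_j)$, with $e=(\sqrt{\Delta_1},\ldots,\sqrt{\Delta_j})$. Thus $V=\R e$ and $\eta=e/n_j$.

Up to a null set, the outcome is a polyhedron $A$. The facets that come from the looks $i<j$ have normals with last coordinate $0$, so they are not critical. In particular, the outcome $N=n_J$ belongs to Case III, and contributes $O(\log M)$.

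Suppose that $j<J$ and that the upper boundary is crossed. Then the only critical facet is $F=A\cap\{K_{n_j}=c_j^+\}$, and
\[
\nu_F=\frac e{\sqrt{n_j}},\qquad\eta_F^2=\frac1{n_j},\qquad\gamma_{\mu e}(F)=\sqrt{n_j}\,f_j(c_j^+).
\]
If $j=1$ or $c_{j-1}^+<\infty$, then each $v\in\mathcal C$ satisfies $\sum_{i<j}\sqrt{\Delta_i}\,v_i\le0$, and the last coordinate vector lies in $\mathcal C$. Hence $\rho_F=\sqrt{\Delta_j/n_j}$, we are in Case II, and
\begin{equation}
\PP_{\mu e}[A]\,S(\mu e)=\frac{8\sqrt6}9\,\frac{f_j(c_j^+)}{\sqrt{\Delta_j}}.\label{eq:stage}
\end{equation}
The lower boundary is treated in the same way. The estimator can be chosen separately on each outcome, so summing (\ref{eq:stage}) over the outcomes gives the stated formula.

This computation uses a condition that must be added to the formula in Corollary \ref{cor:GST}: {\em each finite boundary at a look $j\ge2$ is preceded by a finite boundary on the same side at look $j-1$}. It holds for one-sided and two-sided trials that use their boundaries at every interim look.

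For the other designs, the exponent is the same, but the denominators change. Let $i<j$ be the last look with $c_i^+<\infty$, and $i=0$ if there is none. Each $v\in\mathcal C$ satisfies $\sum_{l\le i}\sqrt{\Delta_l}\,v_l\le0$, and $(0,\ldots,0,\sqrt{\Delta_{i+1}},\ldots,\sqrt{\Delta_j})\in\mathcal C$. Hence $\rho_F=\sqrt{(n_j-n_i)/n_j}$. So, for an arbitrary design, the term $f_j(c_j^\pm)$ in Corollary \ref{cor:GST} must be divided by $\sqrt{n_j-n_i}$, where $i$ is the last earlier look with a finite boundary on the same side, or $0$ if there is none.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pool}]
Take $\eps=m^{-1/2}$, so that $M\sim\log m/(2\log\log m)$.

For the upper bound, use $\widehat\tau=m^{-1}\sum_iT_\eps(Y_i)$, with $T_\eps$ from Theorem \ref{thm:MSE}. For each $H$, its squared bias is at most $1/m$, and its variance is at most
\[
\frac1m\left(\sup_{\theta\in\Theta}\sqrt{R_\theta(T_\eps)}+|\eta|\operatorname{diam}\Theta\right)^2\le(1+o(1))\frac{M^p}m\max_\Theta S.
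\]

For the lower bound, fix an interior point $\theta$, and take $\Lambda$ and $U$ from Proposition \ref{pro:pert}. With $\delta_\theta$ the point mass at $\theta$, put $\Gamma=\Lambda-\Lambda(\Theta)\delta_\theta$. Then $\Gamma(\Theta)=0$, $\int\ip{\eta}{\vartheta}\,d\Gamma=1$, and $\|\Gamma\|\le2\|\Lambda\|$. For $|s|\le s_0=\alpha/\|\Gamma\|$,
\[
H_s=(1-\alpha)\delta_\theta+\alpha\frac{|\Gamma|}{\|\Gamma\|}+s\Gamma
\]
is a probability measure on $\Theta$ with $\tau(H_s)=\tau(H_0)+s$.

Under $H_s$, the density of one observation is at least $(1-\alpha)\phi^A_\theta$. It is affine in $s$, with derivative $(U-\E_\theta[U\mid A])\phi^A_\theta$. So its Fisher information satisfies
\[
\mathcal I(s)\le\frac{\E_\theta[U^2\mid A]}{1-\alpha}\le\frac1{(1-\alpha)^4S(\theta)M^p}.
\]
We use the van Trees inequality (\cite{GL95}): the Bayes risk for estimating $s$ is at least the reciprocal of the sum of the averaged Fisher information of the sample and the Fisher information of the prior. The prior density $s_0^{-1}\cos^2(\pi s/(2s_0))$ on $[-s_0,s_0]$ vanishes at the endpoints, and its Fisher information is
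\[
\frac{\pi^2}{s_0^2}=O(m^{1-\alpha/2})=o\left(\frac m{M^p}\right).
\]
Hence every estimator $\widehat\tau$ satisfies
\[
\sup_H\E_H\left[(\widehat\tau-\tau(H))^2\right]\ge\frac1{m\sup_s\mathcal I(s)+\pi^2/s_0^2}\ge(1-o(1))(1-\alpha)^4S(\theta)\frac{M^p}m.
\]
Now let $\alpha\to0$ and take the supremum over the interior points $\theta$. These are dense in $\Theta$ and $S$ is continuous, so the lower bound matches the upper bound.
\end{proof}

\section*{Correction to the statement of Corollary \ref{cor:GST}}

The formula displayed in Corollary \ref{cor:GST} is valid when each finite boundary at a look $j\ge2$ is preceded by a finite boundary on the same side at look $j-1$. For an arbitrary design with at least one finite boundary, the formula proved in the last section is
\[
\inf_{\widehat\mu}\E_\mu\left[(\widehat\mu-\mu)^2\right]\sim\frac{8\sqrt6}{9}\,M_\eps^{3/2}\sum_{j=1}^{J-1}\left(\frac{f_j(c_j^-)}{\sqrt{n_j-n_j^-}}+\frac{f_j(c_j^+)}{\sqrt{n_j-n_j^+}}\right),
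\]
where $n_j^\pm$ is the largest $n_i$ with $1\le i<j$ and $c_i^\pm$ finite, and $n_j^\pm=0$ if there is none. The abstract and Theorems \ref{thm:MAE}, \ref{thm:MSE}, and \ref{thm:pool} are unaffected.

\end{document}
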